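\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\up}{\underline{p}}

\begin{document}
\title{The Stability Threshold of an Order Book Dependent Hawkes Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stability of a model for high frequency trade arrivals is studied. The intensity is a Hawkes term multiplied by a function of the order book. The book has finitely many states and is moved by the trades themselves as well as by quote updates. Existing general conditions require the process to be subcritical in every state of the book, which estimated models violate. The exact threshold is obtained, both for sums of exponentials and for power law kernels. Below it there is a stationary ergodic version. Above it the intensity grows exponentially with probability one. The order at which moments cease to exist is identified, and the threshold for a finite mean is an explicit spectral radius. When trading alone mixes the book, the effective branching ratio is the harmonic mean of the local branching ratios seen by trades. For models with several event types, a condition for geometric ergodicity is given that allows supercritical states. Under a nondegeneracy condition, it is sharp for the existence of all moments.
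\end{abstract}

\section{Introduction}

This paper finds the boundary between stationarity and exponential growth for a Hawkes process whose intensity depends on the order book. Mucciante and Sancetta (2023) write the intensity of trade arrivals as the product of a Hawkes term and a function of the book, and show that the data require both factors. Their asymptotic theory rests on a stationarity theorem with two assumptions. The branching ratio must be below one even in the most active state of the book, and past trades can only push the book factor up.

Both assumptions are restrictive. Trades can move the book factor in either direction, and estimates of closely related models put the branching ratio above one in some states (Sfendourakis and Muni Toke, 2021, Kimura, 2026). For such estimates, it has not been known whether a stationary process exists at all.

The model is as follows. Let $N$ count the trades and let $X(t)$ be the state of the book. The intensity of $N$ is
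\begin{equation}
\lambda(t)=g(X(t-))\,h(t-),\qquad h(t)=c+\int_{(-\infty,t]}\kappa(t-s)\,dN(s),\label{EQ_model}
\end{equation}
where $c>0$, $g>0$, and $\kappa=n\phi$ for a probability density $\phi$ and a number $n>0$. We call $ng(x)$ the local branching ratio in state $x$. The existing condition is $n\max_x g(x)<1$. Here, the book can jump at each trade, at a constant rate between trades, and at a rate proportional to the activity $h$. No monotonicity is imposed. In consequence, the process has neither a cluster representation nor closed equations for its moments.

The main result is that the feedback can be removed without changing the threshold or the range of finite moments. We group the states of the book into regimes, which are the sets of states that activity alone cannot leave. In each regime, $g$ is replaced by its harmonic mean over trades. The regimes then follow an exogenous Markov chain with an explicit generator, and they drive a linear equation. Theorem \ref{TH_main} shows that the point process loses stationarity at the value $n_c$ where the solution of this equation starts to grow. It also shows that the two have the same critical order of moments.

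Three consequences matter for applied work. First, with a single regime, stability is decided by the harmonic mean of the local branching ratios. Quote updates that arrive at a constant rate play no role, however fast they are. Second, with several regimes, the threshold for a finite mean is an explicit spectral radius. It can be strictly below $n_c$, so that a whole interval of parameters gives a stationary market with infinite mean activity. Third, if the kernel decays as $t^{-1-\alpha}$, the intensity has a moment of order greater than $1/(1+\alpha)$ for every $n<n_c$.

\subsection{Further Remarks on the Literature}

The general stability results for state dependent Hawkes processes dominate the intensity by that of a subcritical linear process (Br\'emaud and Massouli\'e, 1996, Massouli\'e, 1998, Morariu-Patrichi and Pakkanen, 2022, Mucciante and Sancetta, 2023). Zheng et al.\ (2013) prove ergodicity of a Hawkes process constrained by the spread. Ruan et al.\ (2023) treat a spread model with one tick moves and one exponential, under a worst case bound on the widening events. These two papers allow an unbounded spread, which we do not.

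A multiplicative state factor also appears in Wu et al.\ (2019) and in Sfendourakis and Muni Toke (2021). The latter conjecture that the process is stable if it stays long enough in a subcritical state, or jumps into one often enough. Kimura (2026) and Lee and Lee (2026) report the problem as open. For (\ref{EQ_model}), the conjecture turns out to be true when frequency is measured per trade, and false when it is measured per unit of time. Section \ref{SEC_multi} considers the multivariate models of these papers.

Thresholds given by Lyapunov exponents, and the associated heavy tails, are classical for linear recursions with exogenous random coefficients (Kesten, 1973, Nelson, 1990, Bougerol and Picard, 1992, de Saporta and Yao, 2005). Sornette (2026) obtains stationary Hawkes processes with infinite mean at the critical point, using heavy tailed fertilities. In our case all coefficients are bounded, the environment is endogenous, and the memory can be infinite dimensional.

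The proofs borrow several ideas. The regime chain is the aggregated chain of singular perturbation theory (Yin and Zhang, 1998), and we use perturbed test functions as in Papanicolaou et al.\ (1977). For power law kernels, the solution of the linear equation is the partition function of a disordered pinning model (Giacomin, 2007). From that literature we take the rare stretch bound (Bodineau and Giacomin, 2004) and the role of moments of order $1/(1+\alpha)$ (Toninelli, 2008, Derrida et al., 2009). Lemma \ref{LE_sum} is a moment version, for a Markov environment, of the summability that Mourrat (2012) obtains by other means for independent disorder. The uniqueness argument for power laws is in the spirit of Johansson and \"Oberg (2003). The sufficient condition in Section \ref{SEC_multi} uses fluid limits as in Hunt and Kurtz (1994) and Dai (1995).

\subsection{Outline of the Paper}

Section \ref{SEC_model} gives the conditions and defines the linear equation. Section \ref{SEC_results} contains the threshold theorem, explicit formulas and two examples. Section \ref{SEC_multi} treats several event types. Section \ref{SEC_conclusion} concludes and lists what is left open. All proofs are in the Appendix.

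\section{The Model\label{SEC_model}}

\subsection{Regularity Conditions}

Functions on a finite set are column vectors, distributions are row vectors, and $\one$ is a vector of ones. We write $u\asymp v$ when $u/v$ is bounded away from zero and infinity.

\begin{condition}\label{CO_book}
(Order Book) The process $X$ takes values in a finite set $\cX$, and $g:\cX\to(0,\infty)$. There are a stochastic matrix $P$ and generator matrices $Q$ and $R$ such that, given the past and $X(t-)=x$, a trade that leaves the book in state $x'$ occurs at rate $h(t-)g(x)P(x,x')$, and a quote update to $x'\neq x$ occurs at rate $Q(x,x')+h(t-)R(x,x')$.
\end{condition}

\begin{condition}\label{CO_kernel}
(Kernel) The density $\phi$ is continuously differentiable on $[0,\infty)$, and $-a\phi\le\dot\phi\le0$ for some $a>0$. Moreover, one of the following holds.

(Exp) $\phi(t)=\sum_{l=1}^L d_le^{-a_lt}$, with $d_l>0$ and distinct $a_l>0$. In this case $p_*:=0$.

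(Pow) $\phi(t)\asymp(1+t)^{-1-\alpha}$ for some $\alpha>0$. In this case $p_*:=1/(1+\alpha)$.
\end{condition}

Let $G=\mathrm{diag}(g)$. The book moves with generator $Q+hB$, where
\[
B:=G(P-I)+R.
\]
The \emph{regimes} are the closed communicating classes $\mathcal C_1,\dots,\mathcal C_m$ of $B$. Let $\pi_j$ be the invariant distribution of $B$ on $\mathcal C_j$, and let $\Pi$ be the matrix with rows $\pi_j$. Let $U(x,j)$ be the probability that the chain with generator $B$, started at $x$, ends in $\mathcal C_j$. Define
\begin{equation}
\bar Q:=\Pi QU,\qquad \bar g(j):=\sum_x\pi_j(x)g(x),\qquad \bar G:=\mathrm{diag}(\bar g).\label{EQ_regimes}
\end{equation}
The matrix $\bar Q$ is a generator on $\{1,\dots,m\}$.

\begin{condition}\label{CO_regimes}
(Regimes) Either $m=1$ or $\bar Q$ is irreducible. Its invariant distribution is $\bar\pi$.
\end{condition}

Conditions \ref{CO_book}--\ref{CO_regimes} are called the Regularity Conditions. A \emph{stationary version} is a stationary process $(X,N)$ on the real line, with $h$ finite, that has the rates in Condition \ref{CO_book} given its own past. An \emph{initial condition} is a state $X(0)$ together with a past of $N$ such that $h(0)<\infty$.

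\subsection{Remarks on Regularity Conditions}

\paragraph{Condition \ref{CO_book}.}
One-hot encoding of the covariates makes $g$ a function of finitely many bins. What we add is a Markov description of how the bins change. The matrix $P$ is the impact of a trade on the book. The matrix $R$ allows quoting to speed up with trading. The book is exogenous when $P=I$ and $R=0$. Mucciante and Sancetta (2023) allow a general ergodic latent process but only monotone feedback, so neither framework contains the other.

\paragraph{Condition \ref{CO_kernel}.}
Sums of exponentials are the kernels most often used in estimation. Power laws are suggested by the data (Hardiman et al., 2013, Ruan et al., 2023). Case (Pow) includes $\phi(t)=\alpha(1+t)^{-1-\alpha}$ for every $\alpha>0$.

\paragraph{Condition \ref{CO_regimes}.}
There is one regime if trading can lead from every state to some common state. Several regimes arise when some covariates do not react to the trades being modelled, as may be the case for news or for another instrument. If those covariates form an irreducible Markov chain, and trading mixes the remaining ones, then $\bar Q$ is the generator of that chain.

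In regime $j$, at high activity, a fraction $\mu_j(x):=\pi_j(x)g(x)/\bar g(j)$ of the trades finds the book in state $x$. By construction,
\begin{equation}
\frac1{\bar g(j)}=\sum_x\frac{\mu_j(x)}{g(x)},\label{EQ_harmonic}
\end{equation}
so that $\bar g(j)$ is a harmonic mean. When $R=0$, $\mu_j$ is the invariant distribution of $P$ on $\mathcal C_j$.

\subsection{The High Activity Equation}

When $h$ is large, the book reaches equilibrium within its regime almost at once, and the noise in $N$ is small relative to its mean. This motivates the following definitions. Let $(J_t)_{t\in\mathbb R}$ be a stationary Markov chain with generator $\bar Q$. For $s\le t$, let $Z(s,t)$ solve
\begin{equation}
Z(s,t)=\kappa(t-s)+\int_s^t\kappa(t-u)\,\bar g(J_u)\,Z(s,u)\,du,\label{EQ_Z}
\end{equation}
and write $Z(t)=Z(0,t)$. This is the response at time $t$ to one trade at time zero. Keeping everything but $n$ fixed, set
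\begin{equation}
\gamma(n):=\lim_{t\to\infty}\frac{\ln Z(t)}t,\qquad n_c:=\sup\{n:\gamma(n)\le0\},\qquad
\zeta(n):=\sup\Big\{p\ge0:\sup_{t\ge0}\E Z(t)^p<\infty\Big\}.\label{EQ_exponents}
\end{equation}
The limit exists almost surely and is not random (Lemma \ref{LE_growth}). Since $Z$ increases with $n$, we have $\gamma(n)\le0$ for $n<n_c$ and $\gamma(n)>0$ for $n>n_c$.

\section{Stationarity, Ergodicity and Moments\label{SEC_results}}

The following is the main result of the paper.

\begin{theorem}\label{TH_main}
Suppose that the Regularity Conditions hold.
\begin{enumerate}
\item If $n<n_c$, then $\zeta(n)>p_*$, and there is an ergodic stationary version such that $\E\lambda(0)^p<\infty$ for all $p\in(0,\zeta(n))$. If $p>\zeta(n)$, every stationary version has $\E\lambda(0)^p=\infty$.
\item If $n>n_c$, there is no stationary version. From every initial condition, almost surely,
\[
\liminf_{t\to\infty}t^{-1}\ln\lambda(t)>0.
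\]
\item Let $n<n_c$. In case (Exp), the stationary version is unique. Moreover, with $Y_l(t)=\int_{(-\infty,t]}e^{-a_l(t-s)}dN(s)$, the law of $(X(t),Y(t))$ converges exponentially fast in total variation from every initial condition. In case (Pow), at most one stationary version has $\E\lambda(0)^p<\infty$ for some $p$ with $1/(\alpha+\frac12)<p\le1$.
\end{enumerate}
\end{theorem}

The theorem concerns the process at fixed parameter values, with no scaling limit. Equation (\ref{EQ_Z}) can be a poor description of the market at ordinary levels of activity. Nevertheless, it gives the threshold and the critical order of moments exactly. In particular, neither depends on $c$.

\subsection{Explicit Formulas}

Define the \emph{effective branching ratio}
\begin{equation}
\varrho:=\text{spectral radius of }\Big(\int_0^\infty\kappa(t)e^{t\bar Q}dt\Big)\bar G.\label{EQ_rho}
\end{equation}
In case (Exp), the integral is $n\sum_ld_l(a_lI-\bar Q)^{-1}$.

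\begin{theorem}\label{TH_formulas}
Suppose that the Regularity Conditions hold.
\begin{enumerate}
\item If $\varrho<1$, then $n<n_c$ and $\zeta(n)>1$, so that there is a stationary version with finite mean. If $\varrho>1$, there is no stationary version with finite mean.
\item We have $1/\max\bar g\le n_c\le1/\min\bar g$. In particular, with one regime,
\begin{equation}
n_c=\sum_x\frac{\mu_1(x)}{g(x)},\qquad\varrho=\frac n{n_c}.\label{EQ_oneRegime}
\end{equation}
\item We have $\zeta(n)=\infty$ if and only if $n\max\bar g\le1$. On the interval $(1/\max\bar g,\,n_c)$, the function $\zeta$ is continuous and strictly decreasing.
\item If $\phi(t)=ae^{-at}$, then $n_c=1/\sum_j\bar\pi(j)\bar g(j)$. Moreover, $\zeta(n)$ is the supremum of the $p\ge0$ for which the largest real eigenvalue of $\bar Q+pa(n\bar G-I)$ is nonpositive.
\end{enumerate}
\end{theorem}

Point 1 is the sharp form of the condition $n\max g<1$ for a finite mean. Point 4 shows that two averages are involved: a harmonic one over the states that trading mixes, and an arithmetic one over the regimes.

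Formula (\ref{EQ_oneRegime}) makes the conjecture of Sfendourakis and Muni Toke (2021) precise. With one regime, the process is stable as soon as one state satisfies $\mu_1(x)>ng(x)$. That is, the share of trades occurring in that state must exceed its local branching ratio. The other states can then be arbitrarily supercritical.

Point 3 matters for inference. The proofs in Mucciante and Sancetta (2023) use a fourth moment of the intensity. This is available when $\zeta(n)>4$ and is not when $\zeta(n)<4$, even though $g$ is bounded.

\subsection{Two Examples}

\paragraph{Replenishment of the book.}
Let $\cX=\{1,2\}$, where state 2 is a depleted book. Every trade leaves the book in state 2, and quote updates restore state 1 at rate $q+rh$. There is one regime, and
\[
n_c=\frac{r+g(1)}{g(1)\,(r+g(2))}.
\]
This does not depend on $q$. If $r=0$ and $ng(1)<1<ng(2)$, the intensity grows exponentially, however quickly the book returns to its subcritical state. Only replenishment that scales with activity can stabilize it. If instead $r=0$ and $ng(2)<1$, there is a stationary version with all moments, however large $g(1)$ is.

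\paragraph{An exogenous factor.}
Let $P=I$, $R=0$ and $\phi(t)=ae^{-at}$. Let $g$ switch between $1+\beta$ and $1-\beta$ at rate $q$, where $0<\beta<1$. Then $n_c=1$ and, for $1/(1+\beta)<n<1$,
\[
\zeta(n)=\frac{2q(1-n)}{a\,[\,n^2\beta^2-(1-n)^2\,]}.
\]
For $\beta=1/2$ and $q=a$, the worst case condition stops at $n=2/3$, the mean is finite up to $n\approx0.903$, and the process is stationary up to $n=1$. Between the last two values, $N((0,T])/T\to\infty$ by the ergodic theorem. The share of trades attributable to the baseline $c$ then tends to zero. Hence, a market can look fully endogenous without being at its critical point.

\section{Several Event Types\label{SEC_multi}}

With several Hawkes terms, the equilibrium of the book depends on their relative sizes, and the high activity equation becomes nonlinear. We treat sums of exponentials.

Consider a finite set of transitions $r$. Each has an origin $x_r\in\cX$, a destination $x_r'\in\cX$, possibly equal to $x_r$, and a type $e_r$. Let $N_e$ count the transitions of type $e$. For $D$ distinct pairs $(e(i),a_i)$, with $a_i>0$, let
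\[
Y_i(t)=\int_{(-\infty,t]}e^{-a_i(t-s)}dN_{e(i)}(s),\qquad i=1,\dots,D.
\]
Transition $r$ occurs at rate
\begin{equation}
1_{\{X(t-)=x_r\}}\,(c_r+b_r\cdot Y(t-)),\qquad c_r>0,\quad b_r\in[0,\infty)^D.\label{EQ_multi}
\end{equation}
This covers state factors, kernels that depend on the current state or on the state at the exciting event, and events that are forbidden in some states. It therefore contains the models of Sfendourakis and Muni Toke (2021), Morariu-Patrichi and Pakkanen (2022) and Kimura (2026), when the book is finite and has Markov transitions. It also contains case (Exp) of (\ref{EQ_model}).

\begin{condition}\label{CO_access}
(Accessibility) Some state $x_0$ can be reached from every state, and some path of transitions from $x_0$ contains all the types $e(1),\dots,e(D)$.
\end{condition}

For $y\in[0,\infty)^D$, write $|y|=\sum_iy_i$. Let $B(y)$ be the generator on $\cX$ in which transition $r$ has rate $b_r\cdot y$. A \emph{fluid path} is an absolutely continuous function $y$ with values in $[0,\infty)^D$ such that, for almost all $t$, there is a distribution $\mu_t$ on $\cX$ with
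\begin{equation}
\mu_tB(y(t))=0,\qquad\dot y_i(t)=-a_iy_i(t)+\sum_{r:\,e_r=e(i)}\mu_t(x_r)\,b_r\cdot y(t).\label{EQ_fluid}
\end{equation}
Let $\Gamma(T)$ be the supremum of $|y(T)|$ over the fluid paths on $[0,T]$ with $|y(0)|=1$, and set $\gamma^*:=\inf_{T>0}T^{-1}\ln\Gamma(T)$. The next condition is only used for the converse.

\begin{condition}\label{CO_nondeg}
(Nondegeneracy) The transitions with $b_r\neq0$ lead from every state to every other state and include all the types $e(i)$. There is a $\delta>0$ such that $b_r\cdot y(t)\ge\delta|y(t)|$ for these transitions, all fluid paths and all $t\ge1$.
\end{condition}

The last requirement is automatic when each nonzero $b_r$ has only positive entries.

\begin{theorem}\label{TH_multi}
Suppose that Condition \ref{CO_access} holds.
\begin{enumerate}
\item If $\gamma^*<0$, then $(X,Y)$ has a unique invariant law, and all its moments are finite. Convergence to it is exponentially fast in total variation from every starting point.
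\item If $\gamma^*>0$ and Condition \ref{CO_nondeg} holds, no invariant law has all moments finite.
\end{enumerate}
\end{theorem}

The local spectral radii do not determine stability. For example, let the spread be narrow or wide. Type 1 events widen a narrow spread and type 2 events narrow a wide one. When allowed, type $i$ has rate $c+naY_i$, with $a_1=a_2=a$. Then (\ref{EQ_fluid}) reads $\dot y_i=-ay_i+na\,y_1y_2/|y|$. Since $y_1y_2\le|y|^2/4$, with equality on the diagonal, $\gamma^*=a(n/2-1)$. For $1<n<2$ the process is geometrically ergodic, although it is supercritical in both states.

\section{Conclusion\label{SEC_conclusion}}

This paper identified the stability threshold and the critical order of moments of an order book dependent Hawkes process. Trades may act on the book in an arbitrary Markov way, and the kernel may have long memory. The answer depends on the book only through its regimes and the harmonic mean of the book factor in each of them.

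Some questions are not settled. We do not treat the boundary cases $n=n_c$, $\varrho=1$, $p=\zeta(n)$ and $\gamma^*=0$, or books with infinitely many states. For power law kernels, uniqueness is only proved under the moment condition in Point 3 of Theorem \ref{TH_main}, which requires $\alpha>1/2$. For several event types, $\gamma^*$ gives the threshold for the existence of all moments, and we do not claim that it is also the threshold for stationarity.

\newpage
\part*{Appendix}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{section}{0}\renewcommand{\thesection}{A.\arabic{section}}

\section{Proofs}

The letter $C$ denotes a finite constant that can change from line to line, and $u\lesssim v$ means $u\le Cv$. Constants may depend on the parameters of the model and on $p$. We write $\E_j$ for expectation given $J_0=j$, and note that $\E_j\le\E/\bar\pi(j)$ on nonnegative variables. For $p>0$, let $\|\cdot\|_p=(\E|\cdot|^p)^{1/p}$ and $\up=\min\{p,1\}$, so that $\|\cdot\|_p^{\up}$ is subadditive.

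We use three standard facts about point processes. First, the rates and the initial condition determine the law (Jacod, 1975). Second, comparison with a linear birth process shows that the number of jumps in $[0,t]$ has all moments, and that $\E\sup_{s\le t}h(s)^k\le C_{k,t}h(0)^k$. The same holds for $1+|Y|$ in (\ref{EQ_multi}). Third, suppose that two laws $\tilde{\mathbb P}$ and $\mathbb P$ allow the same transitions, with rates $\tilde l_r$ and $l_r$. By the likelihood formula and $\ln x\le x-1$, their relative entropy on $[0,T]$ satisfies
\begin{equation}
\mathrm{KL}_T(\tilde{\mathbb P}\,|\,\mathbb P)=\tilde\E\int_0^T\sum_r\Big(\tilde l_r\ln\frac{\tilde l_r}{l_r}-\tilde l_r+l_r\Big)dt\le\tilde\E\int_0^T\sum_r\frac{(\tilde l_r-l_r)^2}{l_r}\,dt,\label{EQ_KL}
\end{equation}
where the sums are over the transitions allowed at time $t$.

We first study (\ref{EQ_Z}), then transfer its properties to the point process, and then prove the theorems in order.

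\subsection{The High Activity Equation}

Let $\cH_0$ be the set of positive functions $\eta$ on $[0,\infty)$ such that $e^{-at}\eta(s)\le\eta(s+t)\le\eta(s)$ for all $s,t\ge0$. It is a shift invariant convex cone that contains $\kappa$ and the positive constants. For a continuous function $\eta$, let $z^\eta$ solve
\[
z^\eta(t)=\eta(t)+\int_0^t\kappa(t-s)\bar g(J_s)z^\eta(s)\,ds.
\]
The map $\eta\mapsto z^\eta$ is linear and increasing, and $z^\kappa(t)=Z(t)$. Let $H$ be the solution for $\eta\equiv1$. Iteration gives
\begin{equation}
Z(s,t)=\sum_{k\ge0}\int_{s=t_0<t_1<\dots<t_{k+1}=t}\ \prod_{i=0}^k\kappa(t_{i+1}-t_i)\prod_{i=1}^k\bar g(J_{t_i})\,dt_i\label{EQ_series}
\end{equation}
and $H(t)=1+\int_0^t\bar g(J_s)Z(s,t)\,ds$.

\begin{lemma}\label{LE_path}
There are constants $\delta\in(0,1]$ and $C$ such that the following hold for every path of $J$ and every $\eta\in\cH_0$.
\begin{enumerate}
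\item $e^{-au}z^\eta(t)\le z^\eta(t+u)\le e^{Cu}z^\eta(t)$ for $t,u\ge0$.
\item $\delta\eta(0)Z(t)\le z^\eta(t)\le\eta(0)H(t)$ for $t\ge0$.
\item $Z(r,t)\ge\delta Z(r,s)Z(s,t)$ for $r\le s\le t$. In case (Exp), also $Z(r,t)\le CZ(r,s)Z(s,t)$.
\item $H(t)\le1+C\sum_{1\le k\le t+1}Z(t-k,t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $\eta^{[t]}(u)=\eta(t+u)+\int_0^t\kappa(t+u-s)\bar g(J_s)z^\eta(s)\,ds$. Then $\eta^{[t]}\in\cH_0$ and $\eta^{[t]}(0)=z^\eta(t)$. Moreover, $z^\eta(t+\cdot)$ is the solution for the input $\eta^{[t]}$ and the path $J_{t+\cdot}$. Hence, it suffices to prove Point 1 at $t=0$. There, it follows from $z^\eta\ge\eta$ and Gronwall's inequality.

The upper bound in Point 2 follows from $\eta\le\eta(0)$. For the lower bound, let $\eta(0)=1$. Point 1 covers $t\le1$. It also gives $\eta^{[1]}\ge e^{-2a}(\min\bar g)\kappa$ and $\kappa^{[1]}\le C\kappa$. Therefore $\eta^{[1]}\ge\delta\kappa^{[1]}$, which covers $t\ge1$.

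For Point 3, take $r=0$ and apply Point 2 to $\kappa^{[s]}$. In case (Exp), $\kappa^{[s]}$ is a nonnegative combination of the functions $e^{-a_lu}$, so that $\kappa^{[s]}\le C\kappa^{[s]}(0)\kappa$. This gives the reverse inequality. Finally, Point 3 implies $Z(t-k,t)\ge\delta\kappa(1)Z(s,t)$ for $s\in[t-k,t-k+1]$, and Point 4 follows.
\end{proof}

\begin{lemma}\label{LE_growth}
The limit $\gamma$ in (\ref{EQ_exponents}) exists almost surely and is constant, and $t^{-1}\E_j\ln Z(t)\to\gamma$ for every $j$. If $p>0$ and $\E Z(t)^p$ is unbounded, then there is an $\epsilon>0$ such that $\min_j\E_jZ(t)^p\ge e^{\epsilon t}$ for all large $t$.
\end{lemma}

\begin{proof}
By Lemma \ref{LE_path}, $\ln(\delta Z(s,t))$ is superadditive and $|\ln Z(t)|\lesssim1+t$. Kingman's theorem and bounded convergence give the first statement.

By Points 1 and 3 of that lemma, and because $e^{\bar Q}$ has positive entries,
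\[
\E Z(t)^p\lesssim\E_jZ(1,t+1)^p\lesssim\E_jZ(t+1)^p\lesssim\E_jZ(t)^p.
\]
Hence, $\psi(t):=\min_j\E_j(\delta Z(t))^p$ is unbounded. The Markov property gives $\psi(s+t)\ge\psi(s)\psi(t)$. Take $T>0$ with $\psi(T)>1$, iterate, and use Point 1 between multiples of $T$.
\end{proof}

We write $Z_n$ when the value of $n$ matters. The $k$th term in (\ref{EQ_series}) is proportional to $n^{k+1}$. Hence, by H\"older's inequality,
\begin{equation}
Z_n\le Z_{n_0}^{1-\theta}Z_{n'}^{\theta}\qquad\text{when }n=n_0^{1-\theta}(n')^{\theta},\quad0<\theta<1.\label{EQ_holder}
\end{equation}
If $\bar g$ is replaced by a constant $b$, then $Z$ is deterministic and
\begin{equation}
\int_0^\infty e^{-vt}Z(t)\,dt=\sum_{k\ge0}b^k\Big(\int_0^\infty e^{-vt}\kappa(t)\,dt\Big)^{k+1}.\label{EQ_constant}
\end{equation}
Call $n$ \emph{small} if $n\max\bar g<1$. For small $n$, (\ref{EQ_constant}) and Point 1 of Lemma \ref{LE_path} show that $Z(s,t)$ is dominated by a deterministic, bounded and integrable function of $t-s$. In case (Exp), this function decays exponentially. A second application of H\"older's inequality to (\ref{EQ_holder}) now shows that
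\begin{equation}
1/\zeta\ \text{ is a nondecreasing convex function of }\ln n\text{, and it vanishes for small }n.\label{EQ_convex}
\end{equation}

The next lemma upgrades the absence of exponential growth to summability of moments.

\begin{lemma}\label{LE_sum}
If $n<n_c$, then $\zeta(n)>p_*$ and, for every $p\in(p_*,\zeta(n))$,
\begin{equation}
\sum_{k\ge0}\|Z(k)\|_p^{\up}<\infty.\label{EQ_sum}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Case (Exp).} Use (\ref{EQ_holder}) with a small $n_0<n$ and with $n'\in(n,n_c)$. Since $\gamma(n_0)<0$ and $\gamma(n')\le0$, we get $\gamma(n)<0$. Let $C$ be as in Point 3 of Lemma \ref{LE_path}, so that $CZ$ is submultiplicative. By Lemma \ref{LE_growth}, there is a $T$ with $\max_j\E_j\ln(CZ(T))<0$. Then $\max_j\E_j(CZ(T))^{p_0}<1$ for some $p_0>0$. By the Markov property, $\|Z(t)\|_{p_0}$ decays exponentially. Interpolation between $p_0$ and an exponent in $(p,\zeta(n))$ gives exponential decay of $\|Z(t)\|_p$ for every $p<\zeta(n)$.

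\emph{Case (Pow), Step 1.} We show that $\gamma>0$ whenever $\E Z(t)^{p_*}$ is unbounded. By Lemma \ref{LE_growth}, there is an $\epsilon>0$ such that $\E Z(\ell)^{p_*}\ge e^{2\epsilon\ell}$ for large $\ell$. For such $\ell$, there is a $w\ge1$ with
\[
q:=\Pr(Z(\ell)\ge w)\ge w^{-p_*}e^{\epsilon\ell}.
\]
Otherwise, $Z(\ell)\le e^{C\ell}$ would give $\E Z(\ell)^{p_*}\le1+C\ell e^{\epsilon\ell}$.

Let $k_1<k_2<\dots$ be the integers $k\ge1$ for which $Z((k-1)\ell,k\ell)\ge w$, and set $k_0=0$. By the ergodic theorem, $k_i/i\to1/q$. Point 3 of Lemma \ref{LE_path} and the bound $Z(s,t)\ge\kappa(t-s)$ give
\[
Z(k_i\ell)\ge\prod_{j=1}^i\delta^2w\,\kappa((k_j-k_{j-1})\ell).
\]
By concavity of the logarithm, $i^{-1}\ln Z(k_i\ell)\ge\ln w-(1+\alpha)\ln(\ell k_i/i)-C$. Letting $i\to\infty$,
\[
\gamma\ell/q\ge\ln w+(1+\alpha)\ln(q/\ell)-C\ge(1+\alpha)(\epsilon\ell-\ln\ell)-C.
\]
The constant does not depend on $\ell$, so $\gamma>0$.

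It follows that $\zeta\ge p_*$ on $(0,n_c)$. By (\ref{EQ_convex}), the inequality is strict there, and $1/\zeta$ is continuous. Given $p\in(p_*,\zeta(n))$, we can therefore fix $n'>n$ such that $\sup_t\|Z_{n'}(t)\|_p<\infty$. In the remaining steps, we prove (\ref{EQ_sum}) for this $p$ at every parameter value $\nu<n'$.

\emph{Step 2.} Let $S_\nu(t)=1+\sum_{0\le k\le t+1}\|Z_\nu(k)\|_p^{\up}$. We claim that, for large $t$,
\begin{equation}
\|Z_\nu(t)\|_p^{\up}\lesssim(\ln t)^{2+\alpha}\,t^{-(1+\alpha)\up}\,S_\nu(t)^2.\label{EQ_gap}
\end{equation}
Let $A=(1+\alpha)/\ln(n'/\nu)$. The terms in (\ref{EQ_series}) with $k+1>A\ln t$ add up to at most $t^{-1-\alpha}Z_{n'}(t)$. In each of the other terms, some gap $[t_j,t_{j+1}]$ has length at least $2b$, where $b:=t/(2A\ln t)$. This gap contains $[ib,(i+1)b]$ for some integer $i\in[0,t/b-1]$. Summing over the points on either side of the gap,
\[
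Z_\nu(t)\le t^{-1-\alpha}Z_{n'}(t)+\nu\phi(b)\sum_{0\le i\le t/b-1}F_iF_i',
\]
where
\[
F_i=1+\int_0^{ib}Z_\nu(0,s)\bar g(J_s)\,ds,\qquad F_i'=1+\int_{(i+1)b}^t\bar g(J_s)Z_\nu(s,t)\,ds.
\]
The two factors depend on $J$ over disjoint intervals. The Markov property at time $(i+1)b$ gives $\|F_iF_i'\|_p\lesssim\|F_i\|_p\|F_i'\|_p$. By Points 1 and 4 of Lemma \ref{LE_path} and stationarity of $J$, both $\|F_i\|_p^{\up}$ and $\|F_i'\|_p^{\up}$ are at most $CS_\nu(t)$. There are at most $2A\ln t$ values of $i$, and (\ref{EQ_gap}) follows.

\emph{Step 3.} Since $p>p_*$, we can fix $\theta\in(0,1)$ with $2\theta<(1+\alpha)\up-1$. Take a small $\nu_0<n'$ and define $\nu_{i+1}=\nu_i^{1-\theta}(n')^\theta$. At $\nu_0$, the factors in Step 2 are bounded. Hence, (\ref{EQ_gap}) holds without $S_\nu$, and (\ref{EQ_sum}) follows.

Suppose that (\ref{EQ_sum}) holds at $\nu_i$. By (\ref{EQ_holder}), $\|Z_{\nu_{i+1}}(k)\|_p\lesssim\|Z_{\nu_i}(k)\|_p^{1-\theta}$. H\"older's inequality for the sum over $k$ then gives $S_{\nu_{i+1}}(t)\lesssim t^\theta$. Inserting this in (\ref{EQ_gap}) proves (\ref{EQ_sum}) at $\nu_{i+1}$. Since $\nu_i\uparrow n'$ and $Z_\nu$ increases with $\nu$, the proof is complete.
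\end{proof}

\subsection{From the Linear Equation to the Point Process}

We summarize the past of $N$ by the function
\[
\eta_t(s)=c+\int_{(-\infty,t]}\kappa(t+s-u)\,dN(u),\qquad s\ge0,
\]
so that $h(t)=\eta_t(0)$. It lies in $\cH:=\{\eta\in\cH_0:\eta\ge c\}$, and in fact in the subset $\cH^1$ of continuously differentiable functions. It shifts to the left between trades and increases by $\kappa$ at each trade. With these rules and the rates in Condition \ref{CO_book}, $(X(t),\eta_t)$ is a Markov process that can be started anywhere in $\cX\times\cH$. Its law is denoted by $\mathbb P_{x,\eta}$.

We view a function $f$ on $\cX\times\cH^1$ as a vector indexed by $\cX$, and write $h=\eta(0)$. Let $\partial f(\eta)$ be the derivative of $t\mapsto f(\eta(t+\cdot))$ at zero, and let $\Delta f(\eta)=f(\eta+\kappa)-f(\eta)$. The generator is
\begin{equation}
\cL f=\partial f+Qf+hBf+hGP\Delta f.\label{EQ_generator}
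\end{equation}
For $p\neq0$ and $T>0$, define the following vectors in $\mathbb R^m$, as functions of $\eta$:
\[
M_t(j)=\E_jz^\eta(t)^p,\qquad V=\int_0^TM_t\,dt,\qquad W(j)=p\int_0^T\E_j\big[z^\eta(t)^{p-1}Z(t)\big]dt.
\]
The next lemma removes the feedback. For power law kernels we shall let $T\to\infty$, and $V$ will diverge. It is therefore essential that the error terms do not involve the size of $V$.

\begin{lemma}\label{LE_transfer}
Suppose that $|M_T|\le Kh^p$ and $|W|\le Kh^{p-1}$ on $\cH^1$, for some $K\ge1$. Then $\max_{j,k}|V(j)-V(k)|\lesssim Kh^p$. Moreover, there is a function $f$ that satisfies Dynkin's formula from every starting point in $\cX\times\cH^1$, and such that
\[
|f-UV|\lesssim Kh^{p-1},\qquad|\cL f-UM_T+h^p\one|\lesssim Kh^{p-1}.
\]
The implied constants do not depend on $T$ or $K$.
\end{lemma}

\begin{proof}
\emph{Step 1: the backward equation.} By the Markov property of $J$, $M_{t+\epsilon}(j)$ at $\eta$ is the $\E_j$-expectation of $M_t(J_\epsilon)$ at $\eta^{[\epsilon]}$. Uniformly on $[0,t]$, we have $\eta^{[\epsilon]}=\eta+O(\epsilon)$. If $J$ does not jump in $[0,\epsilon]$, we have more precisely $\eta^{[\epsilon]}=\eta+\epsilon(\dot\eta+h\bar g(j)\kappa)+o(\epsilon)$. Also, $z^\eta(t)$ is a bounded linear functional of $\eta\in C[0,t]$, uniformly in $J$, and $z^\eta\ge c$ on $\cH$. Hence, the right derivative of $M_t(j)$ in $t$ is
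\[
p\,\E_j\big[z^\eta(t)^{p-1}\big(z^{\dot\eta}(t)+h\bar g(j)Z(t)\big)\big]+(\bar QM_t)(j).
\]
By Lemma \ref{LE_path}, $M_t$ is locally Lipschitz in $t$. Integrating over $[0,T]$,
\begin{equation}
\partial V+h\bar GW+\bar QV=M_T-h^p\one,\qquad\partial V(j)=p\int_0^T\E_j\big[z^\eta(t)^{p-1}z^{\dot\eta}(t)\big]dt.\label{EQ_backward}
\end{equation}

\emph{Step 2: estimates.} Multiply (\ref{EQ_backward}) by $\bar\pi$. Since $\bar\pi\bar Q=0$, we get $|\bar\pi\partial V|\lesssim Kh^p$. From $-a\eta\le\dot\eta\le0$ we have $-az^\eta\le z^{\dot\eta}\le0$. In particular, all entries of $\partial V$ have the same sign. Therefore $|\partial V|\lesssim Kh^p$, and (\ref{EQ_backward}) gives $|\bar QV|\lesssim Kh^p$. The null space of $\bar Q$ consists of the constant vectors. It follows that $\tilde V:=V-(\bar\pi V)\one$ satisfies
\begin{equation}
|\tilde V|+|\partial\tilde V|\lesssim Kh^p.\label{EQ_osc}
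\end{equation}
This proves the first claim. Next, Point 2 of Lemma \ref{LE_path} gives $Z(t)/z^\eta(t)\le1/(\delta h)\le1/(\delta c)$ for all $t$. Since $z^{\eta+\kappa}=z^\eta+Z$, Taylor's formula inside the expectations and the bound $|z^{\dot\eta}|\le az^\eta$ give
\begin{equation}
|\Delta V-W|+|\Delta W|\lesssim Kh^{p-2},\qquad|\partial W|\lesssim Kh^{p-1}.\label{EQ_taylor}
\end{equation}

\emph{Step 3: the corrector.} We have $BU=0$, $U\one=\one$ and $\Pi U=I$, and the range of $B$ is the null space of $\Pi$. A trade cannot take the book out of a regime, so $\Pi GPU=\bar G$. Together with (\ref{EQ_regimes}), this shows that there are matrices $A_1$ and $A_2$ with
\[
BA_1=U\bar Q-QU,\qquad BA_2=U\bar G-GPU.
\]
Define $f=UV+f_1$, where $f_1=h^{-1}A_1\tilde V+A_2W$. Note that $|\partial h|\le ah$ and $\Delta h=\kappa(0)$. By (\ref{EQ_osc}) and (\ref{EQ_taylor}), each of $f_1$, $\partial f_1$ and $h\Delta f_1$ is $O(Kh^{p-1})$. Since $(U\bar Q-QU)\one=0$, (\ref{EQ_generator}) gives
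\begin{align*}
\cL f_1&=(U\bar Q-QU)V+h(U\bar G-GPU)W+O(Kh^{p-1}),\\
\cL(UV)&=U\partial V+QUV+hGPUW+O(Kh^{p-1}).
\end{align*}
Add the two lines and use (\ref{EQ_backward}) to obtain the stated bound on $\cL f$. Finally, $f$ is continuously differentiable along shifts, and $|f|+|\partial f|\le C_Th^p$ by Point 1 of Lemma \ref{LE_path}. The moment bounds on finite intervals then justify Dynkin's formula.
\end{proof}

For any fixed $T$, Point 1 of Lemma \ref{LE_path} gives $z^\eta(t)\asymp h$ on $[0,T]$. The hypothesis of Lemma \ref{LE_transfer} then holds for some $K$, and
\begin{equation}
C^{-1}h^p-Ch^{p-1}\le f\le Ch^p,\label{EQ_fixedT}
\end{equation}
with $C$ depending on $T$.

\subsection{A Criterion for Geometric Ergodicity}

We use Harris' theorem in the following form (Hairer and Mattingly, 2011). Suppose that a Markov kernel $\mathsf P$ and a function $v\ge0$ satisfy $\mathsf Pv\le v/2+C_0$. Suppose also that, for some $C_1>4C_0$, the laws $\mathsf P(\xi,\cdot)$ with $v(\xi)\le C_1$ dominate a common nonzero measure. Then $\mathsf P$ has a unique invariant law, this law integrates $v$, and $\mathsf P^k(\xi,\cdot)$ converges to it geometrically in total variation for every $\xi$.

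\begin{lemma}\label{LE_harris}
Consider (\ref{EQ_multi}) under Condition \ref{CO_access}. Suppose that, for some $p,T>0$, we have $\E_{x,y}|Y(T)|^p\le\frac12|y|^p+C$ for all $(x,y)$. Then $(X,Y)$ has a unique invariant law, this law has a finite $p$th moment, and convergence to it is exponentially fast in total variation.
\end{lemma}

\begin{proof}
Fix a path of $k$ transitions from $x_0$ that contains each type $e(i)$ at least $D$ times. Start from $(x_0,y)$ with $|y|\le1$. Consider the event that exactly these transitions occur in $[0,1]$, at times $t_1<\dots<t_k$. On this event the times have a density bounded away from zero, and
\[
Y_i(1)=e^{-a_i}y_i+\sum_je^{-a_i(1-t_j)},
\]
where the sum is over the transitions of type $e(i)$. A square matrix $(e^{a_it_j})$ with distinct $a_i$ and distinct $t_j$ is nonsingular. Hence, the Jacobian of the sums with respect to the times has rank $D$, and the law of the sums dominates a multiple of Lebesgue measure on a ball. For some $\epsilon>0$, the laws of $(X(1),Y(1))$ with $|y|\le\epsilon$ therefore dominate a common nonzero measure.

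Now start from a bounded set. With probability bounded away from zero, the book goes to $x_0$ by a shortest path within one unit of time, and then nothing happens until time $t-1$. For large $t$, this leaves $|Y(t-1)|\le\epsilon$. Thus, the minorization holds on any given bounded set at every sufficiently large time. At all multiples of $T$, the drift inequality holds with constant $2C$. Harris' theorem then applies to the process sampled at a large multiple of $T$. By uniqueness, the invariant law of that chain is invariant for the whole semigroup. Finally, the total variation distance to it is nonincreasing in time.
\end{proof}

\subsection{Proof of Theorem \ref{TH_main}}

Since $g$ is bounded above and below, we can work with $h$ in place of $\lambda$.

\paragraph{Proof of Point 1.}
By Lemma \ref{LE_sum}, $\zeta>p_*$. Fix $p\in(p_*,\zeta)$.

\emph{A bound on time averages.} By (\ref{EQ_sum}) and Lemma \ref{LE_path}, we have $\sup_t\|H(t)\|_p<\infty$ and $\int_0^\infty\|Z(t)\|_p^{\up}dt<\infty$. Point 2 of Lemma \ref{LE_path} gives $|M_T|\lesssim h^p$ and
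\[
\E\big[z^\eta(t)^{p-1}Z(t)\big]\le
\begin{cases}
(\delta h)^{p-1}\,\E Z(t)^p,&p\le1,\\
h^{p-1}\|H(t)\|_p^{p-1}\|Z(t)\|_p,&p>1.
\end{cases}
\]
Hence, Lemma \ref{LE_transfer} applies with $K$ independent of $T$.

Let $T\ge1$, and identify $c$ with the constant function. Since $z^\eta\ge z^c$, each entry of $V(\eta)-V(c)$ is at least its contribution from $[0,1]$, and thus at least $e^{-ap}h^p-C$. By Lemma \ref{LE_transfer}, the entries of $V(c)$ differ from each other by at most $C$. Therefore, for all $x,x'$ and $\eta$, and uniformly in $T$,
\[
f(x',\eta)-f(x,c)\ge e^{-ap}h^p-Ch^{p-1}-C\ge-C.
\]
Start the process from $(x,c)$, that is, from an empty past. Dynkin's formula on $[0,\tau]$ gives
\[
\E\int_0^\tau\big(h(t)^p-Ch(t)^{p-1}\big)dt\le C+\E\int_0^\tau|M_T(\eta_t)|\,dt.
\]
For $t\le\tau$ we have $\eta_t\le c+N((0,\tau])\kappa$. Hence, $|M_T(\eta_t)|\lesssim1+N((0,\tau])^p\,\E Z(T)^p$. Let $T\to\infty$ along the integers, so that $\E Z(T)^p\to0$. Since $Ch^{p-1}\le h^p/2+C'$ for $h\ge c$, we obtain
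\begin{equation}
\sup_{\tau\ge1}\frac1\tau\int_0^\tau\E h(t)^p\,dt<\infty.\label{EQ_cesaro}
\end{equation}

\emph{Existence.} Give $\cH$ the topology of locally uniform convergence. By the Arzel\`a--Ascoli theorem, the sets $\{\eta(0)\le r\}$ are compact. Consider two processes started from $(x,\eta)$ and $(x,\tilde\eta)$. As long as they have made the same jumps, their rates at time $s$ differ by at most $C|\eta(s)-\tilde\eta(s)|$. They can thus be coupled to make the same jumps on $[0,t]$, except with probability $C\int_0^t|\eta-\tilde\eta|\,ds$. Hence, the semigroup preserves bounded continuous functions. By (\ref{EQ_cesaro}), the time averages of the laws of $(X(t),\eta_t)$ are tight. By the Krylov--Bogoliubov theorem, any limit point $\chi$ is invariant. By Fatou's lemma, $\int h^pd\chi<\infty$ for all $p\in(0,\zeta)$.

We must check that no excitation remains from the infinite past. Since $\kappa(1)N((t-1,t])\le h(t)$, we have
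\begin{equation}
\eta_t(s)-c\le\kappa(1)^{-1}\sum_{k\ge0}\kappa(s+k)\,h(t-k).\label{EQ_past}
\end{equation}
For an empty past, only the terms with $k\le t$ are needed. Then (\ref{EQ_cesaro}) gives $\int(\eta(s)-c)^{\up}d\chi\lesssim\sum_k\kappa(s+k)^{\up}$. The right hand side tends to zero as $s\to\infty$, because $\up>p_*$. Thus $\eta(\infty)=c$, $\chi$-almost surely.

Almost every ergodic component of $\chi$ has this property and finite moments of all orders below $\zeta$. Take one of them, and run the process in stationarity on the real line. For every $v>0$,
\[
h(t)=\eta_{t-v}(v)+\int_{(t-v,t]}\kappa(t-u)\,dN(u).
\]
The first term has the law of $\eta_0(v)$, so it tends to $c$ in probability as $v\to\infty$. Hence, (\ref{EQ_model}) holds and we have an ergodic stationary version.

\emph{Infinite moments.} We prove the following statement, for any $n$ and $p>0$:
\begin{equation}
\text{if }\sup_t\E Z(t)^p=\infty\text{, then every stationary version has }\E h(0)^p=\infty.\label{EQ_infinite}
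\end{equation}
By Lemma \ref{LE_growth}, there is a $T$ with $\min_j\E_j(\delta Z(T))^p\ge3$. Every entry of $M_T$ is then at least $3h^p$. Lemma \ref{LE_transfer} and (\ref{EQ_fixedT}) give $\cL f\ge h^p-C\ge\theta(f-C_1)$ for some $\theta,C_1>0$. Hence, $\E_{x,\eta}f(X(t),\eta_t)\to\infty$ whenever $f(x,\eta)>C_1$, and this is the case when $h$ is large enough.

Trades arrive at rate at least $c\min g$, and $k$ trades in $(-1,0]$ make $h(0)\ge k\kappa(1)$. In a stationary version, $h(0)$ therefore exceeds any given level with positive probability. By Fatou's lemma, $\E|f(X(t),\eta_t)|\to\infty$. This expectation is at most $C\,\E h(0)^p$ for every $t$, which proves (\ref{EQ_infinite}).

\paragraph{Proof of Point 2.}
Since $\gamma>0$, there is a $T$ with $\min_j\E_j\ln(\delta Z(T))>0$. Then $\max_j\E_j(\delta Z(T))^{-q}<1$ for some $q>0$. Apply Lemma \ref{LE_transfer} with $p=-q$. By Point 2 of Lemma \ref{LE_path}, the entries of $M_T$ are at most $(1-\epsilon)h^{-q}$ for some $\epsilon>0$. Hence, there are $r>c$ and $\theta>0$ such that
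\[
f\asymp h^{-q}\quad\text{and}\quad\cL f\le-\theta f\qquad\text{when }h\ge r.
\]
Let $h(0)\ge r'>r$ and $\sigma=\inf\{t:h(t)\le r\}$. As $h$ has no downward jumps, $h(\sigma)=r$ when $\sigma<\infty$. The process $e^{\theta t}f(X(t),\eta_t)$, stopped at $\sigma$, is a positive supermartingale. Therefore $\Pr(\sigma<\infty)\le C(r/r')^q$, and we fix $r'$ so that this is at most $1/2$. The supermartingale has almost surely bounded paths. On $\{\sigma=\infty\}$, this gives $\liminf t^{-1}\ln h(t)\ge\theta/q$.

From any state, $h$ reaches $r'$ within one unit of time with probability bounded away from zero, again because the intensity is at least $c\min g$. Hence, it reaches $r'$ almost surely. By the strong Markov property, one of the successive attempts to stay above $r$ succeeds. This proves exponential growth, which excludes a stationary version.

\paragraph{Proof of Point 3.}
Fix $x_0\in\mathcal C_1$. Every state leads to a regime, and $\bar Q(j,k)>0$ implies that $\mathcal C_j$ leads to $\mathcal C_k$. By Condition \ref{CO_regimes}, $x_0$ can be reached from every state.

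In case (Exp), the model has the form (\ref{EQ_multi}), with trades and quote updates as the two types, and Condition \ref{CO_access} holds. Let $p\in(0,\zeta)$. The functions $\eta$ that occur satisfy $\eta\le c+Ch\kappa$. For these, $|M_T|\le C+Ch^p\,\E Z(T)^p$, and we fix $T$ so that this is at most $C+h^p/2$. Lemma \ref{LE_transfer} and (\ref{EQ_fixedT}) give $\cL f\le-\theta f+C$ for some $\theta>0$. Hence, $\E h(t)^p\le Ce^{-\theta t}h(0)^p+C$. Since $h-c\asymp|Y|$, Lemma \ref{LE_harris} applies. Every stationary version defines an invariant law of $(X,Y)$ and is determined by it, so uniqueness follows.

In case (Pow), take a stationary version with $\E h(0)^p<\infty$, where $1/(\alpha+\frac12)<p\le1$. By (\ref{EQ_past}), $\E(\eta_0(s)-c)^p\lesssim s^{1-(1+\alpha)p}$ for $s\ge1$. Since $\eta_0$ is nonincreasing,
\[
\E\Big(\int_1^\infty(\eta_0(s)-c)^2ds\Big)^{p/2}\le\sum_{i\ge0}2^{ip/2}\,\E(\eta_0(2^i)-c)^p<\infty.
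\]
By ergodic decomposition, it suffices to show that all ergodic invariant laws under which $\eta-c\in L^2$ give the same law to $(X,N)$.

Along the same path of $(X,N)$, the rates under $\mathbb P_{x_0,c}$ and $\mathbb P_{x_0,\eta}$ differ by at most $C(\eta(t)-c)$ at time $t$. The nonzero rates are bounded away from zero. If $\eta-c\in L^2$, (\ref{EQ_KL}) shows that the relative entropy is bounded uniformly in $T$. Hence, as laws of $(X,N)$ on $[0,\infty)$, $\mathbb P_{x_0,c}$ is absolutely continuous with respect to $\mathbb P_{x_0,\eta}$.

Now take one of the ergodic laws, and a bounded functional of $(X,N)$ on a finite window. This law gives positive mass to $\{X=x_0\}$. Hence, for some $\eta$ with $\eta-c\in L^2$, the time average of the functional converges to its stationary mean $\mathbb P_{x_0,\eta}$-almost surely. It then does so $\mathbb P_{x_0,c}$-almost surely. The stationary mean is thus determined by $\mathbb P_{x_0,c}$, and uniqueness follows.

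\subsection{Proof of Theorem \ref{TH_formulas}}

\paragraph{Proof of Point 1.}
Let $K_v=\int_0^\infty e^{-vt}\kappa(t)e^{t\bar Q}dt$, which has positive entries. Taking expectations in (\ref{EQ_series}),
\[
\int_0^\infty e^{-vt}\,\E Z(t)\,dt=\sum_{k\ge0}\bar\pi(K_v\bar G)^kK_v\one.
\]
Suppose that $\varrho<1$. As $\varrho$ is proportional to $n$, it is still below one at some $n'>n$. Then $\E Z_{n'}(t)$ is integrable, and it is bounded by Point 1 of Lemma \ref{LE_path}. Thus $\zeta(n')\ge1$ and, by Jensen's inequality, $\gamma(n')\le0$. It follows that $n<n_c$, and (\ref{EQ_convex}) gives $\zeta(n)>1$.

If $\varrho>1$, the series diverges for some $v>0$. Hence, $\E Z(t)$ is unbounded, and (\ref{EQ_infinite}) applies with $p=1$.

\paragraph{Proof of Points 2 and 3.}
Suppose first that $\bar g$ is a constant $b$. By (\ref{EQ_constant}), $\gamma>0$ if and only if $nb>1$. If $nb\le1$, then $Z$ is bounded by Lemma \ref{LE_growth}. In general, $Z$ lies between the solutions for $b=\min\bar g$ and $b=\max\bar g$. With (\ref{EQ_harmonic}), this proves Point 2. It also shows that $\zeta=\infty$ when $n\max\bar g\le1$.

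Suppose that $n\bar g(j)>1$ for some $j$. The chain stays at $j$ on $[0,t]$ with probability at least $\bar\pi(j)e^{-Ct}$. On this event, $Z(t)\ge e^{\epsilon t}$ for some $\epsilon>0$ and all large $t$. Hence, $\zeta\le C/\epsilon<\infty$. On $(1/\max\bar g,\,n_c)$, the function $1/\zeta$ is therefore positive and, by Lemma \ref{LE_sum}, finite. Continuity and strict monotonicity follow from (\ref{EQ_convex}).

\paragraph{Proof of Point 4.}
In this case, $Z(t)=na\exp\{a\int_0^t(n\bar g(J_s)-1)\,ds\}$. The ergodic theorem gives $\gamma=a(n\bar\pi\bar g-1)$. The Feynman--Kac formula gives
\[
\E Z(t)^p=(na)^p\,\bar\pi\exp\big\{t\,[\bar Q+pa(n\bar G-I)]\big\}\one.
\]
By the Perron--Frobenius theorem, this is bounded if and only if the largest real eigenvalue of the matrix in square brackets is nonpositive.

\subsection{Proof of Theorem \ref{TH_multi}}

\paragraph{Proof of Point 1.}
By homogeneity, $\Gamma$ is submultiplicative, so we can fix $T$ with $\Gamma(T)\le1/4$. Take starting points $(x^k,y^k)$ with $|y^k|\to\infty$, and let $\hat Y^k=Y/|y^k|$. The variables $\sup_{t\le T}|\hat Y^k(t)|$ are bounded in every $L^p$. The compensated count of each transition has variance $O(|y^k|)$. After division by $|y^k|$, it tends to zero uniformly on $[0,T]$ in probability. Hence, uniformly in $t\le T$,
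\[
\hat Y_i^k(t)=\hat Y_i^k(0)+\int_0^t\Big[-a_i\hat Y_i^k(s)+\sum_{r:\,e_r=e(i)}1_{\{X(s)=x_r\}}\,b_r\cdot\hat Y^k(s)\Big]ds+o_P(1).
\]
The same argument, applied to $\varphi(X(t))/|y^k|$ for any function $\varphi$ on $\cX$, gives
\[
\int_0^t\big(B(\hat Y^k(s))\varphi\big)(X(s))\,ds=o_P(1).
\]
The first display shows that $\hat Y^k$ is tight, with continuous limit points. The functions $s\mapsto1_{\{X(s)=x\}}$ lie in the unit ball of $L^\infty[0,T]$, which is compact and metrizable in the weak-$*$ topology. The integrals above are continuous under uniform convergence of $\hat Y^k$ together with weak-$*$ convergence of the indicators. Thus, every joint limit point $(y,\mu)$ satisfies (\ref{EQ_fluid}), with $|y(0)|=1$.

By uniform integrability, $\limsup_k\E|\hat Y^k(T)|^p\le4^{-p}$. The sequence of starting points was arbitrary. Hence, the hypothesis of Lemma \ref{LE_harris} holds for every $p\ge1$.

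\paragraph{Proof of Point 2.}
We show that the process follows a growing fluid path for a time $T$ with probability at least $e^{-CT}$. Throughout, constants do not depend on $T$.

Take a fluid path that nearly attains $\Gamma(T+1)$, discard its first unit of time, and rescale. This gives a fluid path on $[0,T]$ with $|y(0)|=1$ and $|y(T)|\ge C^{-1}e^{\gamma^*T}$. By Condition \ref{CO_nondeg}, it stays in the cone where $b_r\cdot y\ge\delta|y|$ for all $b_r\neq0$.

On this cone, $B(y)$ is irreducible. Its invariant distribution $\mu_y$ is smooth, homogeneous of degree zero in $y$, and bounded away from zero. Let $v_r(\cdot,y)$ solve
\[
\big(B(y)v_r(\cdot,y)\big)(x)=\big(\mu_y(x_r)-1_{\{x=x_r\}}\big)\,b_r\cdot y,\qquad\mu_yv_r(\cdot,y)=0.
\]
It is also smooth and homogeneous of degree zero. Since $|\dot y|\lesssim|y|$, the function $v_r(x,y(t))$ and its time derivative are bounded.

Let $\chi$ be an invariant law, and choose $r_0$ with $\chi(|Y|\le r_0)\ge1/2$. Start from any point with $|Y(0)|\le r_0$, and let $\mathbb P$ be the law of the process. Let $\tilde{\mathbb P}$ be the law obtained when $Y(t-)$ is replaced by $y(t)$ in the rates (\ref{EQ_multi}). Let $N^r(t)$ count the occurrences of transition $r$ in $(0,t]$. Under $\tilde{\mathbb P}$, the process
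\[
N^r(t)+v_r(X(t),y(t))-\int_0^t\mu_{y(s)}(x_r)\,b_r\cdot y(s)\,ds
\]
is the sum of a process with bounded derivative and a martingale $\xi_r$. The jumps of $\xi_r$ are bounded and occur at rate at most $C(1+|y(t)|)$. Integrate against $e^{-a_i(t-s)}$, treating the term in $v_r$ by parts, to obtain
\[
Y_i(t)-y_i(t)=\sum_{r:\,e_r=e(i)}\int_0^te^{-a_i(t-s)}d\xi_r(s)+O(1).
\]
By Condition \ref{CO_nondeg}, $\dot y_i\ge-a_iy_i+C^{-1}|y|$. Hence, $\int_0^te^{-a_i(t-s)}|y(s)|\,ds\lesssim|y(t)|$, and each stochastic integral has predictable variation at most $C(1+|y(t)|)$. Burkholder's inequality for martingales with bounded jumps gives
\begin{equation}
\tilde\E|Y(t)-y(t)|^4\lesssim(1+|y(t)|)^2.\label{EQ_fourth}
\end{equation}

The two laws give the same rate to the transitions with $b_r=0$. For any other allowed transition, $\tilde l_r\asymp1+|y(t)|$ and $l_r\ge c_r$. Considering separately the cases $l_r\ge\tilde l_r/2$ and $l_r<\tilde l_r/2$,
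\[
\frac{(\tilde l_r-l_r)^2}{l_r}\le\frac{2(\tilde l_r-l_r)^2}{\tilde l_r}+\frac{4(\tilde l_r-l_r)^4}{c_r\tilde l_r^2}.
\]
By (\ref{EQ_KL}) and (\ref{EQ_fourth}), $\mathrm{KL}_T(\tilde{\mathbb P}\,|\,\mathbb P)\le CT$.

Let $E=\{|Y(T)|\ge|y(T)|/2\}$. For large $T$, (\ref{EQ_fourth}) gives $\tilde{\mathbb P}(E)\ge1/2$. The entropy inequality $\tilde{\mathbb P}(E)\ln(1/\mathbb P(E))\le\mathrm{KL}_T(\tilde{\mathbb P}\,|\,\mathbb P)+\ln2$ then yields $\mathbb P(E)\ge e^{-C_1T}$ for a constant $C_1$. By invariance,
\[
\chi\big(|Y|\ge C^{-1}e^{\gamma^*T}\big)\ge\tfrac12e^{-C_1T}
\]
for all large $T$. Hence, $\chi$ has no finite moment of order greater than $C_1/\gamma^*$.

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bodineau, T. and G. Giacomin (2004) On the localization transition of random copolymers near selective interfaces. \emph{Journal of Statistical Physics} 117, 801--818.

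Bougerol, P. and N. Picard (1992) Stationarity of GARCH processes and of some nonnegative time series. \emph{Journal of Econometrics} 52, 115--127.

Br\'emaud, P. and L. Massouli\'e (1996) Stability of nonlinear Hawkes processes. \emph{Annals of Probability} 24, 1563--1588.

Dai, J.G. (1995) On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. \emph{Annals of Applied Probability} 5, 49--77.

Derrida, B., G. Giacomin, H. Lacoin and F.L. Toninelli (2009) Fractional moment bounds and disorder relevance for pinning models. \emph{Communications in Mathematical Physics} 287, 867--887.

de Saporta, B. and J.-F. Yao (2005) Tail of a linear diffusion with Markov switching. \emph{Annals of Applied Probability} 15, 992--1018.

Giacomin, G. (2007) \emph{Random Polymer Models}. Imperial College Press.

Hairer, M. and J.C. Mattingly (2011) Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, 109--117. Birkh\"auser.

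Hardiman, S.J., N. Bercot and J.-P. Bouchaud (2013) Critical reflexivity in financial markets: a Hawkes process analysis. \emph{European Physical Journal B} 86, 442.

Hunt, P.J. and T.G. Kurtz (1994) Large loss networks. \emph{Stochastic Processes and their Applications} 53, 363--378.

Jacod, J. (1975) Multivariate point processes: predictable projection, Radon--Nikodym derivatives, representation of martingales. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 31, 235--253.

Johansson, A. and A. \"Oberg (2003) Square summability of variations of $g$-functions and uniqueness of $g$-measures. \emph{Mathematical Research Letters} 10, 587--601.

Kesten, H. (1973) Random difference equations and renewal theory for products of random matrices. \emph{Acta Mathematica} 131, 207--248.

Kimura, A. (2026) Extended state-dependent Hawkes process for limit order books: mathematical foundation and the reproduction of volatility signature plots. arXiv:2604.23961.

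Lee, H. and K. Lee (2026) A spread-gated Hawkes-flocking model for best bid and ask dynamics, with an application to limit order placement. arXiv:2609.36631.

Massouli\'e, L. (1998) Stability results for a general class of interacting point processes dynamics, and applications. \emph{Stochastic Processes and their Applications} 75, 1--30.

Morariu-Patrichi, M. and M.S. Pakkanen (2022) State-dependent Hawkes processes and their application to limit order book modelling. \emph{Quantitative Finance} 22, 563--583.

Mourrat, J.-C. (2012) On the delocalized phase of the random pinning model. \emph{S\'eminaire de Probabilit\'es XLIV}. arXiv:1010.4671.

Mucciante, L. and A. Sancetta (2023) Estimation of an order book dependent Hawkes process for large datasets. arXiv:2307.09077.

Nelson, D.B. (1990) Stationarity and persistence in the GARCH(1,1) model. \emph{Econometric Theory} 6, 318--334.

Papanicolaou, G.C., D. Stroock and S.R.S. Varadhan (1977) Martingale approach to some limit theorems. In \emph{Papers from the Duke Turbulence Conference}. Duke University.

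Ruan, R., E. Bacry and J.-F. Muzy (2023) The self-exciting nature of the bid-ask spread dynamics. arXiv:2303.02038.

Sfendourakis, E. and I. Muni Toke (2021) LOB modeling using Hawkes processes with a state-dependent factor. arXiv:2107.12872.

Sornette, D. (2026) Critical Hawkes processes with random fertilities: stationarity in law beyond infinite mean activity. arXiv:2605.24595.

Toninelli, F.L. (2008) Disordered pinning models and copolymers: beyond annealed bounds. \emph{Annals of Applied Probability} 18, 1569--1587.

Wu, P., M. Rambaldi, J.-F. Muzy and E. Bacry (2019) Queue-reactive Hawkes models for the order flow. arXiv:1901.08938.

Yin, G.G. and Q. Zhang (1998) \emph{Continuous-Time Markov Chains and Applications: A Singular Perturbation Approach}. Springer.

Zheng, B., F. Roueff and F. Abergel (2013) Ergodicity and scaling limit of a constrained multivariate Hawkes process. arXiv:1301.5007.

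\endgroup
\end{document}
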